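# Necessary and Sufficient Topological Conditions for Identifiability of Positive Bidirectional Networks from a Bounded Number of Measured Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of scalar transfer functions with known topology, in which every node is excited and only some nodes are measured. Existing graph conditions guarantee identifiability either for almost all modules or for all nonzero modules. We require it for all *positive* network matrices, a class that contains consensus, compartmental and grounded passive networks. For any directed graph, this holds exactly when the measured nodes meet every member of an explicit family of *blind sets*. Our main result concerns connected graphs in which every edge has a reverse edge. A family of such graphs is identifiable from a bounded number of measured nodes if and only if its degrees are bounded, its numbers of disjoint blind sets are bounded, and it excludes as a minor some grid with two rails attached to one side. For these graphs the optimal number of measured nodes is at least the Colin de Verdière number, and for fixed $k$ one can decide in quadratic time whether it is at most $k$. For the $m\times m$ grid with $m\ge10$, five measured nodes suffice for all positive network matrices, whereas at least $m$ are needed for all nonzero modules.

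## I. Introduction

Electrical circuits, thermal systems and groups of cooperating agents can be described as collections of signals coupled through transfer functions, called modules [2]–[4]. The couplings form a directed graph, which we take to be known. Before estimating the modules, one has to decide which nodes to measure so that the data determine them uniquely.

When all nodes are excited, two exact answers are available. Hendrickx, Gevers and Bazanella [5] characterized identifiability for almost all modules by vertex-disjoint paths. Van Waarde, Tesi and Camlibel [1] pointed out that electrical and consensus networks often have equal modules, and so may lie in the exceptional set. They characterized identifiability for all nonzero modules by a graph simplification process, and asked how to minimize the number of measured nodes. Later work has concentrated on partial excitation [6], [7] and on the relation between local and global uniqueness [8].

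The guarantee of [1] is expensive. As we show in Section VIII, a bidirectional network needs at least as many measured nodes as its treewidth. However, the physical examples that motivate this guarantee share a property that [1] does not use: their couplings are positive. We therefore ask which networks can be identified, for *all* positive network matrices, from a number of measured nodes that does not grow with their size.

Our results, all for networks in which every node is excited, are as follows.

1. For arbitrary directed graphs, we give a necessary and sufficient condition in terms of *blind sets* (Theorem 1 and Corollary 1).
2. For planar graphs measured on one face, we give conditions under which disjoint paths already guarantee identifiability for all positive network matrices (Theorem 2). Five measured nodes suffice for every large square grid.
3. For connected bidirectional graphs, we prove that large degree, many disjoint blind sets and a large two-rail grid minor are the only obstructions to using few measured nodes, and that each is an obstruction (Theorem 3). When the first and third are absent, the optimal number is within a constant factor of the number of disjoint blind sets. This is the main result.
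4. For the same graphs, we bound the optimal number from below by the Colin de Verdière number (Theorem 4), and show that deciding it is fixed-parameter tractable (Corollary 3).

Several ideas come from other fields. That planarity and positivity together prevent degeneracy is the theme of Tutte's embedding theorem [9], of total positivity in planar networks [10], [11], and of a theorem of Alessandrini and Nesi [12] on the conductivity equation. Cases (a) and (b) of Theorem 2 use the classical argument of [10], [11]. Blind sets are related to the forts of zero forcing [15] and to zero forcing for sign patterns [16]. Theorem 4 rests on van der Holst's nodal domain lemma [14]. The upper bound in Theorem 3 uses the structure theorem of Thilikos and Wiederrecht [17], and our two-rail grid is a minor of their shallow vortex grid. To our knowledge, neither the exact condition nor the characterization in item 3 was known.

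Section II fixes notation, and Section III formulates the problem. Section IV reduces it to a rank condition, which Section V translates into a graph condition. Section VI treats planar networks, and Section VII contains the main result. Section VIII compares our conditions with those of [1], and Section IX concludes.

## II. Preliminaries

### A. Matrices

For a matrix $M$, we write $M_{W,U}$ for the submatrix with rows $W$ and columns $U$. The rank of a rational matrix is its normal rank. For square $G$, we put $T(G):=(I-G)^{-1}$. If $A$ is nonnegative with spectral radius below one, then so are its principal submatrices, and all principal minors of $I-A$ are positive.

### B. Graph theory

Let $\mathcal G=(V,E)$ be a simple directed graph with $n$ nodes, and let $N_i^+$ be the set of out-neighbours of $i$. A path may consist of one node, and *disjoint* means node-disjoint. A *$U$–$W$ cut* is a node set that meets every path from $U$ to $W$; it may contain nodes of $U$ and $W$. By Menger's theorem, the least size of a cut equals the largest number of disjoint paths. If $|U|=|W|$, a *linkage* is a set of $|U|$ disjoint paths from $U$ to $W$. Its *sign* is that of the induced bijection, for fixed orderings of $U$ and $W$.

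We call $\mathcal G$ *bidirectional* if $(i,j)\in E$ implies $(j,i)\in E$, and we then use the language of undirected graphs. For $S\subseteq V$, the set $N(S)$ consists of the nodes outside $S$ with a neighbour in $S$, and $N[S]:=S\cup N(S)$. A node set is *connected* if it induces a connected subgraph.

A *separation* is a pair $(V_1,V_2)$ with union $V$ and no edge between $V_1\setminus V_2$ and $V_2\setminus V_1$. Its *order* is $|V_1\cap V_2|$. A set $X$ is *well-linked* if every separation satisfies
$$\min\{|X\cap V_1|,|X\cap V_2|\}\le|V_1\cap V_2|.$$
Subsets of well-linked sets are well-linked.

A graph $H$ is a *minor* of $\mathcal G$ if its nodes can be represented by disjoint nonempty connected *branch sets* in $\mathcal G$, with an edge between the branch sets of adjacent nodes. By Euler's formula, a graph drawn on a surface of Euler genus $\gamma$ has no $K_{3,2\gamma+3}$ minor.

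## III. Problem statement and motivation

As in [1], [5], we consider the model
$$w=G(z)w+r+v,\qquad y=w_C,$$
with node signals $w$, known excitations $r$, disturbances $v$ and measured nodes $C\subseteq V$. The network matrix $G$ is *admissible* if it is proper and rational, $G_{ji}\ne0$ exactly when $(i,j)\in E$, and all principal minors of $I-G(\infty)$ are nonzero. Informative data determine $T_{C,V}(G)$. No relation between $G_{ij}$ and $G_{ji}$ is assumed.

**Definition 1.** A *positive gain matrix* is a real matrix $A$ with spectral radius below one, such that $A_{ji}>0$ for $(i,j)\in E$ and all other entries are zero. An admissible $G$ is *positive* if $G(z_0)$ is a positive gain matrix for some real $z_0$, which may depend on $G$.

**Remark 1.** Every positive gain matrix is a positive network matrix. If all modules are strictly proper and have a positive first nonzero Markov parameter, then $G$ is positive: take $z_0$ large. This covers consensus and compartmental networks. An admissible passive network
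$$G_{ji}=\frac{Y_{ji}}{Y_{j0}+\sum_kY_{jk}},$$
with nonzero positive real admittances on the edges and to ground, is positive too. Indeed, at any $z_0>0$ its modules are positive and its row sums are below one.

**Definition 2.** The pair $(i,N_i^+)$ is *positively identifiable* from $C$ if
$$T_{C,V}(G)=T_{C,V}(\bar G)\implies G_{V,i}=\bar G_{V,i}\tag{1}$$
for all positive $G$ and $\bar G$. The graph is positively identifiable from $C$ if this holds for every $i$. The least size of such a set $C$ is denoted by $\kappa_+(\mathcal G)$.

**Example 1.** Positivity alone does not turn a generic guarantee into a guarantee for all modules. Take the graph of [1, Example 1], with edges from node $1$ to nodes $2,3$, and from each of $2,3$ to each of $4,5$. Let $C=\{4,5\}$. There are two disjoint paths from $N_1^+$ to $C$. Yet if the four modules entering $C$ are equal and positive, only $G_{21}+G_{31}$ can be recovered.

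**Problem 1.** Characterize positive identifiability in terms of $\mathcal G$ and $C$, and determine for which families of graphs $\kappa_+$ is bounded.

## IV. Rank conditions for positive identifiability

The first lemma adapts the rank conditions of [1], [5].

**Lemma 1.** *Let $U=N_i^+$. Then $(i,U)$ is positively identifiable from $C$ if and only if $T_{C,U}(A)$ has full column rank for every positive gain matrix $A$. In that case, (1) holds for every positive $G$ and every admissible $\bar G$.*

*Proof.* Multiplying on the right by $I-\bar G$ shows that the premise of (1) is equivalent to
$$T_{C,V}(G)(G-\bar G)=0.\tag{2}$$
Suppose that the rank condition holds and that $G$ is positive. Then $T_{C,U}(G)$ has full column rank at $z_0$, and hence as a rational matrix. Column $i$ of (2) gives $G_{V,i}=\bar G_{V,i}$.

Conversely, let $b\ne0$ be supported on $U$, with $T_{C,V}(A)b=0$. For small $\delta>0$, the matrix $A+\delta be_i^\top$ is a positive gain matrix, and together with $A$ it satisfies (2). ∎

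We also use a formula of Talaska [18, Theorem 2.5]. For $|U|=|W|$,
$$\det(I-A)\det T_{W,U}(A)=\sum_L\operatorname{sgn}(L)\,a(L)\det(I-A)_{V\setminus L,V\setminus L}.\tag{3}$$
The sum is over linkages $L$ from $U$ to $W$. Here $a(L)$ is the product of the gains on $L$, and $V\setminus L$ is the set of unused nodes.

**Lemma 2.** *(a) If a linkage from $U$ to $W$ exists and all such linkages have the same sign, then $T_{W,U}(A)$ is nonsingular for every positive gain matrix $A$.*

*(b) There is a positive gain matrix $A$ such that, for all $U$ and $W$, the rank of $T_{W,U}(A)$ is the largest number of disjoint paths from $U$ to $W$.*

*Proof.* In (a), all terms of (3) are nonzero and have the same sign. For (b), the right side of (3) is zero if there is no linkage. Otherwise it is a nonzero polynomial, as one sees by putting gain one on a linkage and zero elsewhere. The positive gain matrices form a nonempty open set of edge gains, so one of them avoids the zeros of these finitely many polynomials. ∎

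## V. Blind sets

By Lemma 1, identifiability fails when some input on $U$ produces no response at the measured nodes. The next definition describes the possible signs of such a response.

**Definition 3.** A *blind pair for $U\subseteq V$* is a pair $(P,Q)$ of disjoint node sets, not both empty, with the following properties.

- **B1.** Every node of $P$ is reached from $U\cap P$ by a path inside $P$, and likewise for $Q$.
- **B2.** A node outside $P\cup Q\cup U$ has an in-neighbour in $P$ if and only if it has one in $Q$.

The pair *avoids* $W$ if $(P\cup Q)\cap W=\emptyset$. A *blind set* is a set $P\cup Q$, where $(P,Q)$ is a blind pair for some $N_i^+$.

In Example 1, $(\{2\},\{3\})$ is a blind pair for $N_1^+$ that avoids $C$.

**Theorem 1.** *For any directed graph and $U,W\subseteq V$, the following are equivalent.*

*(a) Some positive gain matrix $A$ has $\operatorname{rank}T_{W,U}(A)<|U|$.*

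*(b) Some blind pair for $U$ avoids $W$.*

*(c) There are a $U$–$W$ cut $X$ with $|X|\le|W|$ and $U\not\subseteq X$, and disjoint sets $P_0,Q_0\subseteq V\setminus X$ satisfying B1, such that every node of $X\setminus U$ has in-neighbours in both $P_0$ and $Q_0$.*

*Proof.* Statement (a) says that some $x\neq0$ satisfies
$$x_W=0,\qquad x_v=\sum_uA_{vu}x_u\quad\text{for all }v\notin U.\tag{4}$$

(a)⇒(b). Put $P=\{v:x_v>0\}$ and $Q=\{v:x_v<0\}$. Property B2 follows from (4). Let $P'$ consist of the nodes of $P$ that violate B1. Then $P'\cap U=\emptyset$, and no edge goes from $P\setminus P'$ to $P'$. Hence $x_{P'}\le A_{P',P'}x_{P'}$. Iterating gives $x_{P'}\le0$, so $P'$ is empty. The same argument applies to $Q$.

(b)⇒(a). For $v\in P$, let $d(v)$ be its distance from $U\cap P$ inside $P$, and define $d$ on $Q$ in the same way. Put $x_v=\varepsilon^{d(v)}$ on $P$, $x_v=-\varepsilon^{d(v)}$ on $Q$, and $x_v=0$ elsewhere. Choose the gains on the edges entering a node $v\notin U$ as follows.

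- If $v\in P\cup Q$, choose an in-neighbour $p$ in the same set with $d(p)=d(v)-1$. Give the other incoming edges gain $\varepsilon^n$, and solve (4) for $A_{vp}$. This gives $A_{vp}=\varepsilon+O(\varepsilon^2)$.
- If $v\notin P\cup Q$ has $\alpha\ge1$ in-neighbours in $P$, give the edge from each such $u$ the gain $\varepsilon^n/(\alpha|x_u|)$. Do the same for $Q$. By B2, the contributions cancel.

Give all remaining edges gain $\varepsilon$. All gains are $O(\varepsilon)$ and are positive for small $\varepsilon>0$. We obtain a positive gain matrix satisfying (4).

(b)⇒(c). Choose a blind pair avoiding $W$ for which $S=P\cup Q$ is maximal. Let $X$ consist of the nodes outside $S$ that lie in $U$ or have an in-neighbour in $S$. Then $X$, $P$ and $Q$ have all the properties in (c), except possibly the size bound.

Suppose that $|X|>|W|$. Then (a) holds for the sets $X,W$ in $\mathcal G-S$, so this graph has a blind pair $(P',Q')$ for $X$ avoiding $W$. Each node of $X\setminus U$ has in-neighbours in both $P$ and $Q$, and nodes outside $S\cup X$ have none in $S$. It follows that $(P\cup P',Q\cup Q')$ is a blind pair for $U$. This contradicts maximality.

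(c)⇒(b). Add the unassigned nodes of $U\setminus X$ to $P_0$. As long as an unassigned node outside $X$ has an in-neighbour in one of the two sets, add it to that set. The result is a blind pair, and it avoids $W$ because $X$ is a cut. ∎

Combining this with Lemma 1 answers the first half of Problem 1.

**Corollary 1.** *A directed graph is positively identifiable from $C$ if and only if $C$ meets every blind set.*

**Remark 2.** Necessity does not depend on allowing static modules. Substitute $\varepsilon=z^{-1}$ in the construction above to obtain a matrix $G$, and put $\bar G=G+z^{-n-1}(I-G)xe_i^\top$. Both matrices are positive, have strictly proper finite impulse response modules, and together satisfy (2).

**Remark 3.** For general directed graphs, positive identifiability of $(i,N_i^+)$ is coNP-complete, even when $|C|=2$. A blind pair certifies failure. For hardness, recall that it is NP-complete to decide whether a directed graph has disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [19]. Add the edges $(s_1,t_2)$ and $(s_2,t_1)$, and a new node $i$ with $N_i^+=\{s_1,s_2\}$. This does not change the answer. Let $C=\{t_1,t_2\}$. If the two paths exist, they give (c) with $X=C$. Otherwise Lemma 2(a) applies.

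## VI. Identifiability of planar networks

In a planar network, disjoint paths often give more than a generic guarantee.

**Theorem 2.** *Let a directed graph be drawn in the plane without crossings, with $C$ on the boundary of one face. Put $U=N_i^+$, $d=|U|$ and $W=C\setminus\{i\}$. Suppose that there are $d$ disjoint paths from $U$ to $W$. Then $(i,U)$ is positively identifiable from $C$ in each of the following cases:*

*(a) $d$ is odd;*

*(b) $i$ lies on the boundary of the same face;*

*(c) $U$ is the only $U$–$W$ cut of size $d$.*

*Proof.* Draw an auxiliary node $\omega$ in the face and join it to $W$. Let $W_0\subseteq W$ be the set of ends of $d$ disjoint paths from $U$. Every linkage from $U$ to $W_0$ avoids $i$, because $i\notin W_0$ and every edge leaving $i$ enters a starting node. It therefore extends to $d$ internally disjoint paths from $i$ to $\omega$.

In the plane, the cyclic order of such paths at $\omega$ is the reverse of their cyclic order at $i$. Hence the bijections of any two linkages differ by a cyclic shift. In case (a), every cyclic shift is even. In case (b), we can draw an edge from $i$ to $\omega$ as one more path, which forces the shift to be trivial. In both cases, Lemmas 1 and 2(a) apply.

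In case (c), we may assume that $d$ is even. If $U\subseteq W$, apply Lemma 2(a) to $T_{U,U}$. Otherwise fix $u\in U\setminus W$, and suppose that a blind pair for $U$ avoids $W$.

Delete all edges entering $i$, and all edges entering $U$ other than those from $i$. This does not change the $U$–$W$ cuts. The pair remains blind after $i$ is removed from it.

Temporarily replace $u$ by two copies, each with all outgoing edges of $u$. There are now $d+1$ disjoint paths from the enlarged set $U$ to $W$. Indeed, consider a cut of size at most $d$. If it contains both copies, it yields a cut of size below $d$ in the original graph. If it does not, it yields a cut of size at most $d$ that omits $u$. Both contradict the hypotheses.

The outgoing edges of $u$ are linearly ordered around $u$, starting from the edge $(i,u)$. Divide them into two intervals that separate the first edges of the two paths from the copies. Split $u$ into two out-neighbours of $i$, giving one interval to each. This preserves planarity, with $\omega$ present, and it preserves the $d+1$ paths. Giving both copies the sign of $u$ preserves the blind pair. Since $d+1$ is odd, this contradicts case (a) and Theorem 1. ∎

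Example 1 is planar with $C$ on a face, so the assumption that one of (a)–(c) holds cannot be dropped.

**Corollary 2.** *(a) A 3-connected planar bidirectional graph with all degrees equal to three is positively identifiable from any four nodes on a common face.*

*(b) For $m\ge10$, the bidirectional $m\times m$ grid is positively identifiable from its four corners together with the node $(1,2)$.*

*Proof.* Part (a) follows from Theorem 2(a), since 3-connectivity provides the paths. In (b), the corners are covered by Theorem 2(b) and 2-connectivity.

Let $i$ be any other node, with $U$ and $W$ as in Theorem 2. Consider an inclusion-minimal $U$–$W$ cut $X$, with $|X|\le2$ if $i$ is on the boundary and $|X|\le4$ otherwise. Every path from $U$ to $W$ contains one that avoids $i$, so $i\notin X$. The component $D$ of $i$ in $\mathcal G-X$ misses $W$.

All rows and columns that miss $X$ lie in one component $K$. The five vertical segments of five nodes that start at the measured nodes are disjoint, and each of them that misses $X$ lies in $K$. Hence $K$ meets $W$, and $D\neq K$. Thus $D$ contains no corner and no complete row or column. In particular, any side of the grid that meets $D$ contains two nodes of $X$.

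If $i$ is on a side, the line through $i$ perpendicular to that side contains a third node of $X$. So no such cut exists, and Theorem 2(b) applies.

If $i$ is interior, consider the four straight rays from $i$ to the boundary. Two opposite rays cannot both miss $X$. If exactly one ray misses $X$, the side that it reaches and the other three rays give five nodes of $X$. If two perpendicular rays miss $X$, their sides give at least three nodes and the other rays give two more. So $X$ consists of one node on each ray. If a neighbour of $i$ were not in $X$, the line through it perpendicular to its ray would lie in $D$. Hence $X=U$, and Theorem 2(c) applies. ∎

## VII. Identifiability and the number of measured nodes

From now on, $\mathcal G$ is connected and bidirectional, with $n\ge2$.

**Definition 4.** The *two-rail grid* $H_t$ consists of the $t\times t$ grid and two further disjoint paths $p_1\cdots p_t$ and $q_1\cdots q_t$, called the rails. For each $c$, both $p_c$ and $q_c$ are adjacent to the node $(1,c)$ of the top row.

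Let $\Delta$ be the maximum degree of $\mathcal G$, and let $\nu$ be the largest number of pairwise disjoint blind sets. Since $V$ is a blind set, $\nu\ge1$. Let $\eta$ be the largest $t$ such that $H_t$ is a minor of $\mathcal G$, or zero if there is none. The following theorem is our main result.

**Theorem 3.** *There are functions $f$ and $g$ such that every connected bidirectional graph with at least two nodes satisfies*

*(a) $\Delta\le\kappa_+$, $\nu\le\kappa_+$ and $\eta\le g(\kappa_+)$;*

*(b) $\kappa_+\le f(\Delta,\eta)\,\nu$.*

*Consequently, $\kappa_+$ is bounded on a family of such graphs if and only if $\Delta$, $\nu$ and $\eta$ are bounded on it.*

In particular, attaching two rails to a square grid changes $\kappa_+$ from at most five to a number that grows without bound.

The proof needs three auxiliary results.

**Lemma 3.** *Let $P,Q$ be disjoint nonempty connected sets with $P\cup Q\ne V$. If every other node has neighbours in both sets or in neither, then $P\cup Q$ is a blind set.*

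*Proof.* Choose $i\in N(P\cup Q)$. It has neighbours in both sets, so $(P,Q)$ is a blind pair for $N_i^+$. ∎

Now fix an $H_t$ minor in $\mathcal G$. A *row* is the union of the branch sets of a grid row. *Column* $c$ is the union of the branch sets of grid column $c$ and of $p_c,q_c$. Rows and columns are connected, and each row meets each column. For $|X|<t$, let $\beta(X)$ be the component of $\mathcal G-X$ that contains all rows and columns missing $X$.

**Lemma 4.** *For every $m\ge1$, the following holds when $t$ is large enough in terms of $m$. Let $Y$ have $m$ nodes, and suppose that $\beta(X)$ meets $Y$ whenever $|X|<m$. Then for every partition $Y=Y_+\cup Y_-$, the set $\beta(Y)\cup Y$ can be partitioned into two nonempty connected sets $P_0\supseteq Y_+$ and $Q_0\supseteq Y_-$.*

**Lemma 5.** *For all $\Delta$ and $t$ there is an $s_0$ with the following property. Suppose that $\mathcal G$ has maximum degree at most $\Delta$ and no $H_t$ minor. Let $Z_1,Z_2,Z_3$ be disjoint connected sets. Then every well-linked subset of $N(Z_1)\cap N(Z_2)\cap N(Z_3)$ has fewer than $s_0$ nodes.*

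Lemmas 4 and 5 are proved in the Appendix.

*Proof of Theorem 3(a).* Lemma 1 gives $\Delta\le\kappa_+$, and Corollary 1 gives $\nu\le\kappa_+$. Let $C$ be any set of $k\ge\Delta$ nodes. Suppose that $H_t$ is a minor, where $t>4k^2$ and Lemma 4 applies for all $m\le k^2$. It suffices to construct a blind set that misses $C$.

All sets to which we apply $\beta$ have at most $k^2$ nodes, so any two of the resulting components share a column. Therefore
$$\beta(X')\cap X=\emptyset\implies\beta(X')\subseteq\beta(X).\tag{5}$$
Also, replacing $X$ by its subset $N(\beta(X))$ does not change $\beta(X)$.

*Step 1: two cuts.* Among the sets $X$ with $|X|\le k$ and $\beta(X)\cap C=\emptyset$, choose one for which $\beta(X)$ is inclusion-minimal. The set $C$ is a candidate.

Next choose a smallest $Y\subseteq\beta(X)$ with $\beta(Y)\cap X=\emptyset$. The set $N(X)\cap\beta(X)$ is a candidate, so $|Y|\le k^2$. Both $X$ and $Y$ are nonempty, since $\beta(\emptyset)=V$. By (5), $\beta(Y)\subseteq\beta(X)$.

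The set $Y$ satisfies the hypothesis of Lemma 4. Otherwise some $X'$ with $|X'|<|Y|$ has $\beta(X')\subseteq\beta(Y)$, by (5). Then $N(\beta(X'))\subseteq\beta(Y)\cup Y\subseteq\beta(X)$ would be a smaller candidate than $Y$.

*Step 2: signs on $Y$.* Let $\mathcal G'$ be obtained by deleting all edges entering $Y$, and choose $A$ for $\mathcal G'$ as in Lemma 2(b). We claim that deleting any one column $y$ of $T_{X,Y}(A)$ leaves its rank unchanged.

Otherwise, by Menger's theorem, $\mathcal G'$ has a $(Y\setminus\{y\})$–$X$ cut with at most $k-1$ nodes. Adding $y$ gives a $Y$–$X$ cut $X'$ in $\mathcal G$ with at most $k$ nodes. The component $\beta(X')$ meets $\beta(Y)$, and every path from $\beta(Y)$ to $X$ passes through $Y$. Hence $\beta(X')$ misses $X$. By (5), $\beta(X')\subseteq\beta(X)\setminus\{y\}$, contrary to the choice of $X$.

By the claim, no coordinate vanishes identically on the kernel of $T_{X,Y}(A)$. So the kernel contains a vector $b$ with no zero entry. The vector $x=T_{V,Y}(A)b$ has $x_Y=b$ and $x_X=0$. As in the proof of Theorem 1, its sign sets form a blind pair $(P',Q')$ for $Y$ in $\mathcal G'$. They cover $Y$, and by B1 they lie in $\beta(X)$.

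*Step 3: joining equal signs.* Apply Lemma 4 with $Y_+=Y\cap P'$ and $Y_-=Y\cap Q'$, and put
$$P=P_0\cup(P'\setminus\beta(Y)),\qquad Q=Q_0\cup(Q'\setminus\beta(Y)).$$
These sets are disjoint and lie in $\beta(X)$, so they miss $C$.

Each node of $P'\setminus\beta(Y)$ is reached inside $P'$ by a path that meets $Y$ only in its first node. This path avoids $\beta(Y)$, which can be left only through $Y$. Thus $P$ is connected, and so is $Q$.

A node outside $P\cup Q$ lies outside $\beta(Y)\cup Y$, and hence has no neighbour in $\beta(Y)$. By B2 for $(P',Q')$, it has neighbours in both of $P,Q$ or in neither. Lemma 3 completes the proof. ∎

*Proof of Theorem 3(b).* We follow the usual scheme for packing and covering theorems: either the family splits along a small cut, or it defines a tangle.

Take $s_0$ from Lemma 5 with $t=\eta+1$, and put
$$s=\Delta+\Delta^2s_0,\qquad\theta=(\Delta+2)s.$$
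For a blind set $S$, call $N[S]$ a *closed blind set*. It is connected, because it contains the associated node $i$, and every node of $S$ is joined inside $S$ to a neighbour of $i$.

**Claim.** *For every family $\mathcal F$ of closed blind sets, there is a set $X$ with $|X|\le\theta$ such that the number of components of $\mathcal G-X$ containing a member of $\mathcal F$ is not one.*

Suppose not. For $|X|\le\theta$, let $\beta(X)$ now denote the unique such component. Then $X\subseteq X'$ implies $\beta(X')\subseteq\beta(X)$.

Consider the separations $(V_1,V_2)$ of order below $s$ with $\beta(V_1\cap V_2)\subseteq V_2$. Every separation of order below $s$ has exactly one orientation of this kind. No three of the sides $V_1$ cover $V$, since they all miss $\beta$ of the union of the three separators. These separations thus form a *tangle* of order $s$. By [20, (12.1)], the associated function
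$$\varrho(D):=\min\bigl(\{s\}\cup\{|X|:\ |X|<s,\ \beta(X)\cap D=\emptyset\}\bigr)$$
is the rank function of a matroid on $V$.

Each independent set $D$ of this matroid is well-linked. Indeed, $|D|\le s$, and for a separation in the tangle we have $|D\cap V_1|=\varrho(D\cap V_1)\le|V_1\cap V_2|$.

Choose a maximal connected set $Z_0$ with $\varrho(Z_0)<s$. Let $X_0$ satisfy $|X_0|<s$ and $\beta(X_0)\cap Z_0=\emptyset$. Since $\varrho(V)=s$, there is a node $v\in N(Z_0)$, and maximality gives $\varrho(Z_0\cup\{v\})=s$. The component $\beta(X_0\cup\{v\})$ misses $Z_0\cup\{v\}$ and contains a member $F=N[S]$ of $\mathcal F$. Let $Z$ be the component of $\mathcal G-F$ containing $Z_0\cup\{v\}$. Then
$$\varrho(Z)=s,\qquad N(Z)\subseteq N(S).$$

We show next that $\varrho(N(Z))=s$. Otherwise some $\beta(X)$ with $|X|<s$ misses $N(Z)$. It meets $Z$, so it lies in $Z$ and misses $F$. Put $X'=N(X)\cap\beta(X)$, so that $|X\cup X'|\le\theta$. The connected set $F$ misses $X'$, and therefore lies in $\beta(X')$. But $\beta(X')$ also contains $\beta(X\cup X')$, which lies in $\beta(X)$. So $\beta(X')$ contains an edge leaving $\beta(X)$. Every such edge has an end in $X'$, which is a contradiction.

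Consequently $N(Z)$ contains a well-linked set of $s$ nodes. Write $S=P\cup Q$, where $(P,Q)$ is blind for $N_i^+$. At least $\Delta^2s_0$ of these $s$ nodes lie outside $N_i^+$, and by B2 they have neighbours in both $P$ and $Q$. By B1, each of $P,Q$ has at most $\Delta$ components. Hence $s_0$ of the nodes are adjacent to one component of $P$, to one component of $Q$, and to $Z$. This contradicts Lemma 5 and proves the claim.

We now show by induction on $\ell\ge1$ that a family $\mathcal F$ whose largest disjoint subfamily has $\ell$ members can be met by at most $\theta(2\ell-1)$ nodes. Take $X$ from the claim. If no component contains a member, then $X$ suffices. Otherwise $h\ge2$ components contain members. Their packing numbers $\ell_j$ are positive and sum to at most $\ell$. By induction, the whole family is met by at most
$$\theta+\sum_{j=1}^h\theta(2\ell_j-1)\le\theta(2\ell-1)$$
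nodes.

Thus some set $Y$ with $|Y|\le2\theta\nu$ meets all closed blind sets. Then $N[Y]$ meets all blind sets, and Corollary 1 gives $\kappa_+\le2(\Delta+1)\theta\nu$. ∎

**Remark 4.** The general functions $f$ and $g$ are large. For a graph of Euler genus $\gamma$, however, the conclusion of Lemma 5 holds with $s_0=2\gamma+3$ by Euler's formula. The proof then gives
$$\nu\le\kappa_+\le2(\Delta+1)(\Delta+2)\bigl(\Delta+\Delta^2(2\gamma+3)\bigr)\,\nu.$$

There is also an explicit lower bound. The Colin de Verdière number $\mu(\mathcal G)$ [13] is the largest corank of a real symmetric matrix $M$ with these properties: its off-diagonal entries are negative on edges and zero elsewhere, it has exactly one negative eigenvalue, and it has the strong Arnold property. We do not use the last property directly. The number $\mu$ is minor-monotone, $\mu(K_h)=h-1$, and $\mu\le3$ characterizes planarity [13], [14].

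**Theorem 4.** *Every connected bidirectional graph with at least two nodes has $\kappa_+\ge\mu$. In particular, a $K_h$ minor forces $\kappa_+\ge h-1$, and $\kappa_+\le3$ implies planarity.*

*Proof.* Let $1\le|C|<\mu$, and let $M$ attain $\mu$. Some nonzero $x\in\ker M$ vanishes on $C$, and we may take $x$ to have minimal support in $\ker M$. By van der Holst's lemma [14], the positive and negative supports of such a vector are nonempty and connected. Since $Mx=0$, every other node has neighbours in both or in neither. By Lemma 3, $C$ misses a blind set. ∎

**Corollary 3.** *For connected bidirectional graphs, one can decide whether $\kappa_+\le k$ in time $c(k)\,n^2$, where $c$ depends only on $k$.*

*Proof.* Reject if $\Delta>k$ or if there is a $K_{k+2}$ minor. For fixed $k$, the latter can be tested in quadratic time [22]. On the remaining graphs we apply [21, Theorem 1]. It decides, in quadratic time on graphs excluding a fixed minor, any fixed first-order sentence with predicates asserting the existence of disjoint paths between named nodes.

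Condition (c) of Theorem 1 can be expressed in this logic. The sets $U$, $C$ and $X$ have at most $k$ nodes each, and can be named. A path is made to avoid $X$ by including the nodes of $X$ as one-node paths. Minimal sets $P_0,Q_0$ are spanned by forests with $O(k)$ roots, leaves and branch nodes. They can therefore be described by $O(k)$ disjoint paths with named ends, together with edges between named nodes. We apply [21] to the sentence stating that, for some $C$ of at most $k$ nodes, no node $i$ admits such a configuration. ∎

## VIII. Comparison to results based on graph simplification

The process of [1] starts from $W=C$ and repeats two operations. It deletes the edges leaving nodes of $W$. It also replaces a node of $W\setminus U$ by an in-neighbour, if that is its only in-neighbour reachable from $U$. By [1, Theorem 2], the modules leaving $i$ are identifiable for all admissible matrices exactly when the final set contains $U=N_i^+$.

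The following bound parallels the known treewidth bound for positive semidefinite zero forcing [23].

**Proposition 1.** *If a connected bidirectional graph is identifiable from $C$ for all admissible network matrices, then $|C|$ is at least its treewidth.*

*Proof.* Suppose that the treewidth exceeds $k=|C|$. By [24], we can assign to each $X$ with $|X|\le k+1$ a component $\beta(X)$ of $\mathcal G-X$, such that $X\subseteq X'$ implies $\beta(X')\subseteq\beta(X)$. Choose $D=\beta(X)$ minimal subject to $|X|\le k$ and $D\cap C=\emptyset$.

Suppose that some $x\in X$ has exactly one neighbour $y$ in $D$. Then $\beta(X\cup\{y\})$ has no neighbour of $x$, so it equals $\beta((X\setminus\{x\})\cup\{y\})$. This contradicts minimality. Hence every node outside $D$ has no neighbour or at least two neighbours in $D$.

Choose $i$ with a neighbour in $D$. While $W$ misses $D$, all edges leaving nodes of $D$ remain, and all of $D$ is reachable from $U$. So no node can be replaced by a node of $D$. The final set misses $D$ and cannot contain $U$. ∎

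**Example 2.** The $m\times m$ grid has treewidth $m$, so the guarantee of [1] needs at least $m$ measured nodes. For $m\ge10$, five suffice for all positive network matrices, and even generic identifiability needs four.

Now consider the two-layer grid $m\times m\times2$. Row $j$ of the lower layer and column $j$ of the upper layer together form the $j$th branch set of a $K_m$ minor. By Theorem 4, this network needs at least $m-1$ measured nodes even under positivity.

## IX. Conclusions

We have characterized identifiability for all positive network matrices by the requirement that the measured nodes meet every blind set. For connected bidirectional graphs, a bounded number of measured nodes suffices exactly when the degree, the number of disjoint blind sets and the order of a two-rail grid minor are bounded. Large planar meshes can meet these conditions, although their treewidth rules out such a guarantee for arbitrary nonzero modules. By transposition, the results also apply when all nodes are measured and the number of excited nodes is to be minimized.

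Our results concern uniqueness and do not bound the sensitivity to noise. The best functions $f$ and $g$, and an analogue of Theorem 3 for general directed graphs, remain open.

## Appendix

### A. Proof of Lemma 4

A related result for plain grids is proved in [27]. Here we must also keep part of both rails intact. We use the following standard consequence of the theory of important separators.

**Fact.** *In an undirected graph, at most $k4^k$ nodes of a set $R$ belong to inclusion-minimal $Y$–$R$ cuts of size at most $k$.*

To see this, add a node $y$ adjacent to all of $Y$ and a node $r$ adjacent to all of $R$. There are at most $4^k$ important $y$–$r$ separators of size at most $k$. For each minimal separator $S$ of size at most $k$, one of them, $S'$, leaves a component of $y$ that contains the one left by $S$ [25, Ch. 8]. A node of $S\cap R$ is adjacent both to the latter component and to $r$, so it lies in $S'$.

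Put $L=2m^24^{2m}$, and let $t\ge m(L+m+1)$. There are $L+1$ disjoint *blocks* of $m$ consecutive columns that miss $Y$. For a block $j$, let $R_j$ be the union of the branch sets of $(1,c)$, $p_c$ and $q_c$ over its columns $c$. Form $\mathcal G_j$ by deleting the rail branch sets of this block and contracting each of its $m$ top branch sets to one node.

Suppose that some $\mathcal G_j$ has $m$ disjoint paths from $Y$ to the contracted nodes. Each path meets $Y$ only in its first node, so it lies in $\beta(Y)\cup Y$. Join the paths from $Y_+$, through their top branch sets, to the first rail segment of the block. Join those from $Y_-$ to the second. This gives two disjoint connected sets. Since $\beta(Y)$ is connected, we can enlarge them one node at a time until they cover it, as required.

Suppose instead that every $\mathcal G_j$ has a cut of fewer than $m$ nodes between $Y$ and the contracted nodes. Let $X_j$ be the uncontracted part of this cut. Some column of block $j$, with its contracted node, misses the cut. So does some row other than the first. This has the following consequence.

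(∗) *Every path in $\mathcal G-X_j$ from $Y$ to a column that lies outside block $j$ and misses $X_j$ passes through $R_j$.*

Indeed, a path violating (∗) could be continued along its column, that row and that column of block $j$ to a contracted node, avoiding the cut. By hypothesis $\beta(X_j)$ meets $Y$, so a path as in (∗) exists. Hence there is a path $\pi_j$ from $Y$ to $R_j$ that avoids $X_j$. Let $J_j$ consist of $j$ and the blocks met by $X_j$. Then $|J_j|\le m$.

For a set $I$ of blocks, contract each $R_l$ with $l\in I$ to a node $v_l$. Call $l\in I$ *exposed* if $v_l$ belongs to an inclusion-minimal cut of size at most $2m$ between $Y$ and $\{v_l:l\in I\}$. By the Fact, at most $2m4^{2m}$ blocks are exposed.

If $j\in I$, then some member of $J_j\cap I$ is exposed. Indeed, by (∗), the set
$$X^*=\Bigl(X_j\setminus\bigcup_{l\in I}R_l\Bigr)\cup\{v_l:l\in J_j\cap I\}$$
is a cut of size at most $2m$. Let $R_l$ be the first contracted set that $\pi_j$ meets. The corresponding initial segment of $\pi_j$ can meet $X^*$ only in $v_l$. So $v_l$ belongs to every cut contained in $X^*$, which shows that $l\in J_j\cap I$ is exposed.

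Start with all $L+1$ blocks, and remove the exposed blocks in each of $m$ successive rounds. At most $L$ blocks are removed, so some block $j$ survives. Every round then removed a member of $J_j\setminus\{j\}$, a set with at most $m-1$ members. This contradiction proves the lemma. ∎

### B. Proof of Lemma 5

The *shallow vortex grid* $S_k$ is the Cartesian product of a path on $k$ nodes with a cycle on $4k$ nodes, with additional chords. Writing $(r,c)$ for position $c$ on ring $r$, the chords are $(1,4j+1)(1,4j+3)$ and $(1,4j+2)(1,4j+4)$ for $0\le j<k$.

In a tree decomposition, the *adhesion sets* are the intersections of adjacent bags. The *torso* of a bag is the graph induced on it, with each of its adhesion sets made a clique. We use the following result.

**Theorem (Thilikos and Wiederrecht [17, Theorem 7]).** *If $H$ is a minor of some $S_k$, there is an integer $a\ge1$ such that every graph without an $H$ minor has a tree decomposition with these properties: all adhesion sets have at most $a$ nodes, and each torso has Euler genus at most $a$ after deleting at most $a$ nodes.*

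*Step 1: $H_t$ is a minor of $S_{2t+2}$.* For $0\le j<2t$, take the edge $(1,4j+4)(1,4j+5)$ and the detour
$$(1,4j+3),\ (2,4j+3),\dots,(2,4j+6),\ (1,4j+6).$$
Together with the chords for $0\le j\le2t$, these form two disjoint paths that contain the detours alternately. Cut each path into $t$ consecutive pieces with one detour each. These pieces are the branch sets of the rails. On each ring $3,\dots,t+2$, contract the positions $8c-5,\dots,8c+2$, for $c=1,\dots,t$. This gives the grid, with each top node adjacent to the corresponding piece of both rails.

*Step 2: passing to one bag.* Take $a$ and the tree decomposition for $H=H_t$. Let $X$ be a well-linked set as in the lemma, and suppose that it is sufficiently large in terms of $a$ and $\Delta$.

Each tree edge defines a separation of order at most $a$. Orient it away from a side that contains at most $a$ nodes of $X$, and let $B$ be the bag at a sink. For every component $K$ of $\mathcal G-B$, the set $N[K]$ contains at most $a$ nodes of $X$, and $N(K)$ is a clique of the torso. Let $O\subseteq B$ be the set of deleted nodes. Let $\Gamma$ be the rest of the torso, drawn on a surface of Euler genus at most $a$.

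Discard the at most $a(\Delta+1)$ nodes of $X$ in $N[O]$. Each $Z_j\setminus O$ has at most $a\Delta+1$ components. By keeping a fixed fraction of $X$ and one component for each $j$, we may assume that every $Z_j$ misses $O$.

Since $|X|>a$, no $Z_j$ lies inside a component of $\mathcal G-B$. Thus $Z_j':=Z_j\cap B$ is nonempty. It is connected in $\Gamma$, because each excursion of $Z_j$ outside $B$ can be replaced by a torso edge. For the same reason, each node of $X\cap B$ is adjacent in $\Gamma$ to all three sets $Z_j'$. As $\Gamma$ has no $K_{3,2a+3}$ minor, there are at most $2a+2$ such nodes. We discard them.

*Step 3: triangles.* Every remaining $x\in X$ lies in a component $K_x$ of $\mathcal G-B$. Each $Z_j$ is connected and meets both $N[K_x]$ and $B$, so it meets $N(K_x)$. Choose a triangle $\tau_x\subseteq N(K_x)$ of $\Gamma$ with one node in each $Z_j'$. A node of $B$ lies in $\tau_x$ for at most $a\Delta$ choices of $x$. By again keeping a fixed fraction of $X$, we may assume that the triangles are pairwise disjoint.

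(∗∗) *No separation of $\Gamma$ of order at most six has more than $a+6$ of these triangles strictly on each side.*

To see this, add $O$ to both sides, and add each component $K$ of $\mathcal G-B$ to a side containing the clique $N(K)\setminus O$. This gives a separation of $\mathcal G$ of order at most $a+6$. If $\tau_x$ is strictly on one side, then $x$ is on that side. So (∗∗) follows because $X$ is well-linked.

*Step 4: the surface.* We use two standard facts about pairwise disjoint simple closed curves; see [26, Ch. 4]. The noncontractible curves fall into a number of homotopy classes bounded in terms of the genus, and two or more curves in one class lie parallel in an annulus. The contractible curves bound discs, which can be chosen so that any two are nested or disjoint.

By (∗∗), each noncontractible class contains fewer than $2a+16$ triangles. Otherwise the first and the $(a+9)$th would bound an annulus with at least $a+7$ triangles strictly inside and at least $a+7$ strictly outside. Likewise, there is no nested sequence of $2a+15$ discs, since its middle triangle would violate (∗∗). As $X$ is large, there are therefore $2a+3$ triangles that bound pairwise disjoint discs.

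Delete everything in the interiors of these discs. What remains of each $Z_j'$ is still connected, because $Z_j'$ meets each triangle in exactly one node. Place a new node in each disc and join it to the three corners. Contracting the three sets $Z_j'$ now gives a $K_{3,2a+3}$ minor on a surface of Euler genus at most $a$. This is impossible, so $|X|$ is bounded in terms of $a$ and $\Delta$. ∎
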